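\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\sgn}{sgn}

\title{Concordance measures with an ordinal sum formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kendall's tau and Spearman's rho of an ordinal sum of copulas can be computed from the intervals and from their own values at the summands. We ask which concordance measures share this property. For measures that equal $1$ only at $M$, or that have finite degree (are polynomial along mixtures), we prove that after a monotone change of scale the formula is a weighted $\ell^p$ norm. The possible exponents are exactly $2\le p\le\infty$. In degree at most two there is exactly one such measure for each finite $p\ge2$, with Kendall's tau at $p=2$ and Spearman's rho at $p=3$. We also prove that Kendall's tau is the only concordance measure of finite degree satisfying its ordinal sum formula. This uniqueness fails for Spearman's rho, and it fails for Kendall's tau without the assumption on the degree.
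\end{abstract}

\maketitle

\section{Introduction}

A concordance measure summarizes the dependence between two continuous random variables by a number that depends only on their copula. The axioms of Scarsini \cite{Scar} admit a great many such measures, among them Spearman's rho, Kendall's tau, Gini's gamma and Blomqvist's beta. Ordinal sums are one of the main tools for comparing them. They describe a population made of strata, where a member of a higher stratum exceeds a member of a lower one in both variables.

Kokol Bukov\v{s}ek, Lazi\'c, Moj\v{s}kerc and Stopar \cite{KLMS} computed the classical measures of an ordinal sum in order to find the exact region of Spearman's footrule, Gini's gamma and Kendall's tau. Their formulas were applied to another triplet in \cite{FKMORS}. If $B$ is an ordinal sum of copulas $B_k$ on intervals of lengths $l_k$, then
\[
1-\tau(B)=\sum_k l_k^2\,(1-\tau(B_k)),\qquad 1-\rho(B)=\sum_k l_k^3\,(1-\rho(B_k)).
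\]
Gini's gamma behaves differently. Its formula in \cite{KLMS} involves the positions of the intervals, and it needs more information about the summands than their gammas. This contrast raises two questions. Which concordance measures are \emph{decomposable}, in the sense that their value at an ordinal sum is some function of the intervals and of their values at the summands? And does the formula determine the measure?

The known structure theory of concordance measures is organized by their degree as polynomials along mixtures of copulas. Measures of degree one were characterized by Edwards and Taylor \cite{EdTa}. Families of higher degree were constructed in \cite{Borr,Mans}, and Koike and Tsunekawa \cite{KoTs} recently represented all measures of degree at most two by fields of Borel measures. These results do not address ordinal sums, and the characterization of higher degrees is left open in \cite{KoTs}. Conditions similar to decomposability have been studied in other areas, notably by Bohnenblust \cite{Bohn} for norms and by Shorrocks \cite{Shor} for inequality indices.

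In this paper we address both questions. We first consider a decomposable measure that equals $1$ only at $M$ or has finite degree. We show that on a suitable scale its formula is a weighted $\ell^p$ norm with $2\le p\le\infty$, and that all these exponents occur. Thus Kendall's tau has the smallest possible exponent. We then find all decomposable measures of degree at most two. They form a single curve $\kappa_p$, $2\le p<\infty$, with $\kappa_2=\tau$ and $\kappa_3=\rho$.

Our main result states that Kendall's tau is the only concordance measure of any finite degree that satisfies the first formula above. This is special to the exponent $2$. For every finite $p>2$, and so for Spearman's rho, we find a second solution, of degree at most four. We also find a second solution for $p=2$, which has no finite degree.

Section~\ref{sec:prelim} fixes the terminology and collects the classical tools. Section~\ref{sec:formulas} determines the possible exponents. Section~\ref{sec:degree} treats decomposable measures of finite degree and classifies those of degree at most two. Section~\ref{sec:tau} contains the characterization of Kendall's tau, followed by the examples showing that its hypotheses are needed. In Section~\ref{sec:concl} we draw a consequence and list what remains open.

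\section{Preliminaries}\label{sec:prelim}

We write $\II=[0,1]$ and denote by $\CC$ the compact convex set of bivariate copulas, with the sup norm $\|\cdot\|$ and the pointwise order. As usual, $W$ and $M$ are its least and greatest elements, and $\Pi(u,v)=uv$. We refer to \cite{Nels} for the basic theory. The words increasing and decreasing are used in the weak sense. For $C\in\CC$ put
\[
C^{\top}(u,v)=C(v,u),\qquad C^{\sigma}(u,v)=u-C(u,1-v).
\]
A \emph{concordance measure} is a continuous increasing map $\kappa\colon\CC\to\RR$ with $\kappa(M)=1$, $\kappa(C^\top)=\kappa(C)$ and $\kappa(C^\sigma)=-\kappa(C)$. It follows that $\kappa(\Pi)=0$, that the reflection of either variable changes the sign of $\kappa$, and that $\kappa(\widehat C)=\kappa(C)$ for the survival copula $\widehat C$.

Kendall's tau is $\tau(C)=4\int C\,dC-1$. Since $\int A\,dB=\int B\,dA$, we have
\begin{equation}\label{eq:tau-diff}
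\tau(B)-\tau(A)=4\int_{\II^2}(B-A)\,d(A+B).
\end{equation}
By Hoeffding's covariance formula, if $A\le B$ and $g_1,g_2$ are bounded and increasing, then
\begin{equation}\label{eq:hoeffding}
\int_{\II^2}g_1(u)g_2(v)\,d(B-A)\ge0.
\end{equation}

Let $(a_k,b_k)$, $k=1,\dots,n$, be disjoint subintervals of $\II$, of lengths $l_k$. The \emph{ordinal sum} of copulas $B_1,\dots,B_n$ on these intervals is
\begin{equation}\label{eq:ordinal}
B(u,v)=\begin{cases}
a_k+l_kB_k\big(\frac{u-a_k}{l_k},\frac{v-a_k}{l_k}\big); & (u,v)\in[a_k,b_k]^2,\\
M(u,v); & \text{otherwise}.
\end{cases}
\end{equation}
The gaps between the intervals may be regarded as summands equal to $M$, and summands of length zero are omitted. We write $A\oplus_tB$ for the ordinal sum on $(0,t)$ and $(t,1)$. The \emph{skew sum} $A\ominus_tB=(A^\sigma\oplus_tB^\sigma)^\sigma$ has a copy of $A$ in the upper left corner and a copy of $B$ in the lower right corner.

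We call a concordance measure $\kappa$ \emph{decomposable} if $\kappa(B)=\kappa(B')$ whenever $B$ and $B'$ are ordinal sums on the same intervals and $\kappa(B_k)=\kappa(B_k')$ for all $k$. We call it \emph{nondegenerate} if $\kappa(C)<1$ for $C\ne M$. We say that $\kappa$ satisfies the \emph{power law with exponent $p>0$} if
\begin{equation}\label{eq:law}
1-\kappa(B)=\sum_{k=1}^n l_k^p\,(1-\kappa(B_k))
\end{equation}
for every ordinal sum \eqref{eq:ordinal}. By reflection, the power law implies
\begin{equation}\label{eq:skew}
1+\kappa(A\ominus_tB)=t^p(1+\kappa(A))+(1-t)^p(1+\kappa(B)).
\end{equation}
Suppose that $Z(C)$ is built by ordinal and skew sums from $C$ and some fixed copulas, and that $C$ is used once and occupies a square of side $l$. Then \eqref{eq:law} and \eqref{eq:skew} give the \emph{replacement rule}
\begin{equation}\label{eq:replace}
\kappa(Z(C))-\kappa(Z(C'))=l^p\,(\kappa(C)-\kappa(C')).
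\end{equation}
The function $Z(C)-Z(C')$ vanishes outside the square, and inside it equals $l\,(C-C')$ in rescaled coordinates. Every square $[a,a+l]\times[b,b+l]\subseteq\II^2$ can be obtained in this way. Indeed, take a skew sum of $C$ and a copy of $M$ of length $|a-b|$, and use it as the only summand on the interval $(\min\{a,b\},\max\{a,b\}+l)$.

For a permutation $w$ of $m$ symbols, $w[C_1,\dots,C_m]$ denotes the copula with a rescaled copy of $C_i$, of mass $1/m$, in the cell $(i,w(i))$ of the uniform $m\times m$ grid. We call these cells \emph{occupied}, and write $w[C]$ if all $C_i$ equal $C$. By the density of shuffles of $M$ \cite[\S3.2.3]{Nels}, every copula is a limit of copulas $w[M]$ with $m\to\infty$. A permutation is \emph{separable} if it is built from the one-point permutation by direct and skew sums. Cyclic shifts are separable, and substituting separable permutations for the points of a separable permutation preserves separability. For separable $w$, rule \eqref{eq:replace} applies to each $C_i$.

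Following \cite{EdTa}, a map $F\colon\CC\to\RR$ has \emph{degree at most $d$} if $t\mapsto F((1-t)A+tB)$ is a polynomial of degree at most $d$ for all $A,B\in\CC$. It has \emph{finite degree} if this holds for some $d$. Such a map is a polynomial of total degree at most $d$ on the convex hull of any finitely many copulas. By polarization, $F(C)=\Phi(C,\dots,C)$ for a unique symmetric $d$-linear form $\Phi$ on the linear span of $\CC$, and $\Phi$ is continuous on $\CC^d$ if $F$ is continuous. For $h$ in the vector space
\[
\cV=\{c\,(B-A)\mid c>0,\ A,B\in\CC\}
\]
we define the derivative $DF(C)[h]=d\,\Phi(h,C,\dots,C)$. It is linear in $h$, and for fixed $h$ it is continuous in $C$ if $F$ is continuous.

We will also use three classical results.

\begin{proposition}\label{prop:tools}
\
\begin{enumerate}[(a)]
\item \textup{(Markov's inequality.)} A real polynomial $P$ of degree at most $d$ satisfies $|P'(0)|\le2d^2\max_{\II}|P|$.
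\item \textup{(Khintchine's inequality.)} For real $c_j$ and independent uniform signs, $(\sum_jc_j^2)^{1/2}\le\sqrt3\,\EE|\sum_j\pm c_j|$.
\item \textup{(The Hex theorem, see \cite{Gale}.)} Split every cell of a square grid by its main diagonal and colour the vertices with two colours. Then a path of the first colour joins the left and right sides, or a path of the second colour joins the bottom and top sides.
\end{enumerate}
\end{proposition}

\section{Possible formulas for an ordinal sum}\label{sec:formulas}

We begin with a comparison between ordinal and skew sums. For $0<\eps<\frac12$, let $C^+_\eps$ be the ordinal sum with the single summand $C$ on $(\eps,1-\eps)$. This is the construction used in \cite{KLMS} to fill the faces of the exact region. Put $C^-_\eps=((C^\sigma)^+_\eps)^\sigma$.

\begin{lemma}\label{lem:frame}
Let $A,B\in\CC$ and $0<\eps<\frac12$. If $\|A-B\|\le\eps$, then $A_\eps^-\le B_\eps^+$. If in addition $\kappa\colon\CC\to\RR$ is increasing, changes sign under $\sigma$ and satisfies \eqref{eq:law}, then
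\begin{equation}\label{eq:lip}
|\kappa(A)-\kappa(B)|\le2\big((1-2\eps)^{-p}-1\big).
\end{equation}
\end{lemma}

\begin{proof}
Outside $[\eps,1-\eps]^2$ we have $A^-_\eps=W$ and $B^+_\eps=M$. Inside this square, in rescaled coordinates, $A^-_\eps=(1-2\eps)A$ and $B^+_\eps=\eps+(1-2\eps)B$. This proves the first claim. With $\lambda=(1-2\eps)^p$ it gives $-1+\lambda(1+\kappa(A))\le1-\lambda(1-\kappa(B))$. The same holds with $A$ and $B$ interchanged, and \eqref{eq:lip} follows.
\end{proof}

The next lemma shows that the positions of the intervals never matter to a decomposable measure. It also provides the scale on which the formula becomes simple.

\begin{lemma}\label{lem:scale}
Let $\kappa$ be a decomposable concordance measure and $f(t)=\kappa(W\oplus_tM)$.
\begin{enumerate}[(i)]
\item The value of $\kappa$ at \eqref{eq:ordinal} depends only on the unordered list of pairs $(l_k,\kappa(B_k))$.
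\item If $\kappa$ is nondegenerate or has finite degree, then $f$ is a decreasing homeomorphism of $\II$ onto $[-1,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Passing to the survival copula and using decomposability, we get
\[
\kappa(A\oplus_tB)=\kappa(\widehat B\oplus_{1-t}\widehat A)=\kappa(B\oplus_{1-t}A).
\]
Two adjacent summands can be viewed as one summand, so they can be interchanged without changing $\kappa$. This applies to the gaps as well.

(ii) The function $f$ is continuous and decreasing, with $f(0)=1$ and $f(1)=-1$. By decomposability,
\begin{equation}\label{eq:pad}
\kappa(C)=f(s)\quad\text{implies}\quad\kappa(C\oplus_tM)=f(st).
\end{equation}

We claim that $t_0=\max\{t\mid f(t)=1\}$ is zero. This is clear for nondegenerate $\kappa$. Suppose that $\kappa$ has finite degree and $t_0>0$. Put $t=\sqrt{t_0}>t_0$ and $C_\theta=(1-\theta)M+\theta W$. For small $\theta$ we have $\kappa(C_\theta)>f(t)$, so $\kappa(C_\theta)=f(s)$ for some $s<t$. Then $\kappa(C_\theta\oplus_tM)=f(st)=1$. The left side is a polynomial in $\theta$, so it equals $1$ also at $\theta=1$. This gives $f(t)=1$, a contradiction.

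Now suppose $f(s)=f(t)$ with $s<t$. By \eqref{eq:pad}, $f(\theta s)=f(\theta t)$ for all $\theta\in\II$. Hence $f(t)=f(t(s/t)^j)$ for all $j\ge1$, and in the limit $f(t)=1$. This contradicts the claim, so $f$ is injective.
\end{proof}

In the situation of Lemma~\ref{lem:scale}(ii) we put $r=f^{-1}\circ\kappa$. Thus $r(C)$ is the length of a single block $W$ that has the same concordance as $C$.

\begin{theorem}\label{thm:exponent}
Let $\kappa$ be a decomposable concordance measure that is nondegenerate or has finite degree. Then there is a unique $p\in[2,\infty]$, called the \emph{exponent} of $\kappa$, such that every ordinal sum \eqref{eq:ordinal} satisfies
\begin{equation}\label{eq:lp}
r(B)=\big\|\big(l_1r(B_1),\dots,l_nr(B_n)\big)\big\|_p.
\end{equation}
\end{theorem}

\begin{proof}
For $x_k\ge0$ with $\sum x_k\le1$, let $N(x_1,\dots,x_n)$ be the value of $r$ at an ordinal sum of copies of $W$ of lengths $x_k$. By Lemma~\ref{lem:scale}(i), $N$ is well defined and symmetric. It is increasing, $N(x)=x$, and \eqref{eq:pad} shows that $N$ is homogeneous of degree one. We extend it to $[0,\infty)^n$ by homogeneity. Replacing each $B_k$ by $W\oplus_{r(B_k)}M$, we obtain
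\[
r(B)=N\big(l_1r(B_1),\dots,l_nr(B_n)\big).
\]
Viewing several adjacent copies of $W$ as one summand, we deduce that
\[
N(x_1,\dots,x_n)=N\big(N(x_1,\dots,x_j),x_{j+1},\dots,x_n\big).
\]

We solve this equation as in \cite{Bohn}. The numbers $\alpha_n=N(1,\dots,1)$, with $n$ arguments, increase with $n$ and satisfy $\alpha_{mn}=\alpha_m\alpha_n$. Hence $\alpha_n=n^\theta$ for some $\theta\ge0$. If $\theta=0$, monotonicity gives $N=\max$. If $\theta>0$, then $N(x_1^\theta,\dots,x_n^\theta)=(\sum x_k)^\theta$ for nonnegative integers $x_k$. This extends to rational $x_k$ by homogeneity and to real $x_k$ by monotonicity. So \eqref{eq:lp} holds for a unique $p=1/\theta\in(0,\infty]$.

It remains to exclude $p<2$. For finite $p$ put $a=r^p$. Then
\begin{equation}\label{eq:a}
a(B)=\sum_kl_k^p\,a(B_k),\qquad a(C^\sigma)=\iota(a(C)),
\end{equation}
where $\iota(x)=\big(f^{-1}(-f(x^{1/p}))\big)^p$ is a continuous decreasing involution of $\II$. Fix $x=t^p\in(0,1)$ and let $A=W\oplus_tM$. For $k\ge3$, let $A_k$ be obtained from $A$ by replacing $M$ with $k$ copies of $W$ of length $(1-t)/k$. Then
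\[
a(A)=x,\qquad a(A_k)=x+(1-t)^pk^{1-p},\qquad\|A-A_k\|\le\tfrac1k.
\]
Continuity of $a$ forces $p>1$. Put $\lambda_k=(1-\frac2k)^p$ and $y_k=\lambda_ka(A_k)$. Lemma~\ref{lem:frame} gives $A^-_{1/k}\le(A_k)^+_{1/k}$. Reflecting and applying \eqref{eq:a}, we get $\lambda_k\iota(x)\le\iota(y_k)$, so
\[
\iota(x)-\iota(y_k)\le1-\lambda_k\le\tfrac{2p}k.
\]
Suppose that $p<2$. Then $y_k-x\sim(1-t)^pk^{1-p}$. For $y>x$ close to $x$, let $k$ be the largest index with $y_k\ge y$. As $y\downarrow x$ we have $k\to\infty$ and
\[
0\le\frac{\iota(x)-\iota(y)}{y-x}\le\frac{2p/k}{y_{k+1}-x}=O(k^{p-2})\to0.
\]
So the continuous function $\iota$ has right derivative zero everywhere in $(0,1)$. It is therefore constant, which is impossible.
\end{proof}

The following two examples show that every $p\in[2,\infty]$ is the exponent of a nondegenerate decomposable measure. The first is a symmetrized population version of the generalized correlation coefficient of Daniels \cite{Dani}, with power scores. Concordance measures given by a kernel of two observations are studied in \cite{Borr}.

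\begin{example}\label{ex:kp}
Let $2\le p<\infty$ and $\psi(s)=\sgn(s)|s|^{p-2}$. For independent vectors $(U,V)$ and $(U',V')$ with distribution function $C$, define
\[
\kappa_p(C)=\tfrac{p(p-1)}4\,\EE\big[\psi(U-U')\sgn(V-V')+\sgn(U-U')\psi(V-V')\big].
\]
Since $\EE|U-U'|^{p-2}=\frac2{p(p-1)}$, we have $\kappa_p(M)=1$. The required symmetries are evident. The kernel is bounded, and it is continuous except at ties, which have probability zero. Hence $\kappa_p$ is continuous.

The difference $\kappa_p(B)-\kappa_p(A)$ is the integral of the kernel against $d(B-A)(u,v)\,d(A+B)(u',v')$. As $\psi$ is increasing, \eqref{eq:hoeffding} shows that it is nonnegative for $A\le B$. So $\kappa_p$ is a concordance measure of degree at most two. Moreover,
\[
1-\kappa_p(C)=\tfrac{p(p-1)}2\,\EE\big[\big(|U-U'|^{p-2}+|V-V'|^{p-2}\big)\mathbf 1\{(U-U')(V-V')<0\}\big].
\]
This is positive for $C\ne M$. Two discordant points of an ordinal sum lie in the same summand, so rescaling gives the power law with exponent $p$. Finally, $\kappa_2=\tau$ and $\kappa_3(C)=6\,\EE[U(2V-1)]=12\,\EE[UV]-3=\rho(C)$.
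\end{example}

The second example is a minimax version of Blomqvist's beta. It is suggested by the computation of the treewidth of permutation graphs by scanlines \cite{BKK}.

\begin{example}\label{ex:kinf}
Let $\Delta_C(u,v)=u+v-2C(u,v)$. This is the probability that exactly one of the events $U\le u$ and $V\le v$ occurs, and Blomqvist's beta is $1-2\Delta_C(\frac12,\frac12)$. Define
\[
\kappa_\infty(C)=1-2R(C),\qquad R(C)=\inf_\Gamma\max_\Gamma\Delta_C,
\]
where $\Gamma$ runs over all continuous paths in $\II^2$ from $(0,0)$ to $(1,1)$. This map is continuous, increasing and invariant under transposition, and $\kappa_\infty(M)=1$. Since $\Delta_{C^\sigma}(u,v)=1-\Delta_C(u,1-v)$, we have
\[
1-R(C^\sigma)=R'(C):=\sup_{\Gamma'}\min_{\Gamma'}\Delta_C,
\]
where $\Gamma'$ runs over the paths from $(0,1)$ to $(1,0)$. So the reflection axiom is equivalent to $R'=R$.

Every $\Gamma$ meets every $\Gamma'$, whence $R'\le R$. Suppose that $R'(C)<c<R(C)$. Colour the vertices of a grid according to whether $\Delta_C\le c$ or $\Delta_C>c$, and apply Proposition~\ref{prop:tools}(c). A path of the first colour from left to right extends to a path $\Gamma$ without raising its maximum, because $\Delta_C(0,v)=v$ and $\Delta_C(1,v)=1-v$. A path of the second colour from bottom to top extends to a path $\Gamma'$ without lowering its minimum, because $\Delta_C(u,0)=u$ and $\Delta_C(u,1)=1-u$. For a fine grid both cases contradict the choice of $c$, as $\Delta_C$ is uniformly continuous. Thus $\kappa_\infty$ is a concordance measure.

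For the ordinal sum \eqref{eq:ordinal}, concatenation of paths gives $R(B)\le\max_kl_kR(B_k)$. Conversely, counting only the mass of the $k$-th summand gives $\Delta_B(z)\ge l_k\Delta_{B_k}(z')$, where $z'$ is the nearest point of $[a_k,b_k]^2$ to $z$, in rescaled coordinates. The map $z\mapsto z'$ sends admissible paths to admissible paths. Therefore
\[
1-\kappa_\infty(B)=\max_k\,l_k\,(1-\kappa_\infty(B_k)).
\]
If $C\ne M$, then $C(s,s)<s$ for some $s$. Since also $\Delta_C(u,v)\ge|u-v|$, the function $\Delta_C$ has a positive minimum on the line $u=s$, and $R(C)>0$. So $\kappa_\infty$ is nondegenerate and has exponent $\infty$.
\end{example}

\section{Decomposable measures of finite degree}\label{sec:degree}

For measures of finite degree the change of scale in Theorem~\ref{thm:exponent} can be identified, and everything reduces to the power law.

\begin{proposition}\label{prop:reduce}
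A concordance measure $\kappa$ of finite degree is decomposable if and only if $\kappa=P\circ\kappa'$, where $P$ is an odd polynomial mapping $[-1,1]$ increasingly onto itself, and $\kappa'$ is a concordance measure of finite degree satisfying the power law with some exponent $p\in[2,\infty)$. If $\kappa$ has degree at most two, then $P$ is the identity.
\end{proposition}

\begin{proof}
Sufficiency holds because $P$ is injective on $[-1,1]$. Let $\kappa$ be decomposable with exponent $p$. We use the following observation. On each of $d+1$ disjoint intervals choose the summand $M$ or $W$, keeping any other summands fixed. The resulting $2^{d+1}$ ordinal sums are the vertices of a parallelepiped. So the alternating sum of the values of any map of degree at most $d$ over them is zero.

If $p=\infty$, take intervals of equal length $l$ and no other summands. The alternating sum for $\kappa$ is then $1-f(l)\neq0$. Hence $p<\infty$, and we may use $a=r^p$ and $\iota$ from \eqref{eq:a}.

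We claim that a continuous function $G\colon\II\to\RR$ is a polynomial whenever $G\circ a$ has finite degree, say at most $d$. Take $d+1$ intervals of length $y^{1/p}$ and one further summand $W$ of length $x^{1/p}$. The observation gives
\[
\sum_{j=0}^{d+1}(-1)^j\binom{d+1}jG(x+jy)=0\qquad\text{whenever }x^{1/p}+(d+1)y^{1/p}\le1.
\]
On a compact subinterval of $(0,1)$, and for small $y$, the same identity holds for all sufficiently fine mollifications of $G$. Their derivatives of order $d+1$ therefore vanish. Passing to the limit proves the claim.

In particular, $\kappa=G\circ a$ for a polynomial $G$ of some degree $e\ge1$. For every $x\in[0,2^{-p}]$ the map $C\mapsto G(x+2^{-p}a(C))$ has finite degree, since it equals $\kappa(A\oplus_{1/2}C)$ for a suitable $A$. Its coefficient of $x^{e-1}$ is a linear combination of $e+1$ such maps, and it is a nonconstant affine function of $a(C)$. Hence $a$ has finite degree.

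Then so does $\iota\circ a\colon C\mapsto a(C^\sigma)$, and by the claim $\iota$ is a polynomial. A polynomial involution has degree one, so $\iota(x)=1-x$. By \eqref{eq:a}, $\kappa'=1-2a$ is a concordance measure satisfying the power law. We have $\kappa=P\circ\kappa'$ with $P(s)=G(\frac{1-s}2)$, and $P$ is odd because both measures change sign under $\sigma$.

On the segment from $W$ to $M$ the measure $\kappa'$ is a nonconstant polynomial. So if $\kappa$ has degree at most two, then $\deg P\le2$. As $P$ is odd and $P(1)=1$, it is the identity.
\end{proof}

\begin{theorem}\label{thm:two}
The decomposable concordance measures of degree at most two are precisely the measures $\kappa_p$, $2\le p<\infty$, of Example~\ref{ex:kp}. The only one of degree one is Spearman's rho.
\end{theorem}

\begin{proof}
Let $\kappa$ be decomposable of degree at most two. By Proposition~\ref{prop:reduce} it satisfies the power law with some $p\in[2,\infty)$. Put $\eta=\kappa-\kappa_p$ and write $\eta(C)=\Phi(C,C)$ with $\Phi$ symmetric and bilinear. The map $\eta$ obeys \eqref{eq:replace}, and $\eta(\Pi)=0$. By \eqref{eq:law} and \eqref{eq:skew},
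\begin{equation}\label{eq:sep-zero}
\eta(w[\Pi])=0\qquad\text{for every separable permutation }w.
\end{equation}
For $1\le i,j\le m-1$ let
\[
e^m_{ij}(u,v)=\tfrac1m\max\{0,1-|mu-i|\}\max\{0,1-|mv-j|\}.
\]
Every checkerboard copula $C$ of order $m$ has the form
\begin{equation}\label{eq:checker}
C=\Pi+\sum_{i,j}c_{ij}e^m_{ij},\qquad c_{ij}=m\,(C-\Pi)(\tfrac im,\tfrac jm).
\end{equation}
These copulas are dense in $\CC$, so it suffices to show that $\eta$ vanishes on them.

For small $s,s'$, place the copula $\Pi+se^m_{ij}+s'e^m_{i'j'}$ in a square made of $m\times m$ cells of a finer grid of order $m'$. The two perturbations become functions $e^{m'}$, with both pairs of indices translated by the same vector. By \eqref{eq:replace}, the coefficient of $ss'$ in $\eta$ is multiplied by $(m/m')^p$. Since every position of the square is allowed, there is a function $q$ on $\ZZ^2$, independent of $m$, with
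\[
m^p\,\Phi(e^m_{ij},e^m_{i'j'})=q(i'-i,j'-j).
\]
The symmetries of $\eta$ give
\[
q(k,l)=q(l,k),\qquad q(-k,l)=q(k,-l)=-q(k,l).
\]
In particular $q(k,0)=q(0,l)=0$. If $k,l\ge2$ and $m$ is large, then $e^m_{11}$ and $e^m_{1+k,1+l}$ perturb different summands of $\Pi\oplus_{2/m}\Pi$. By \eqref{eq:law} their effects on $\eta$ are additive, so $q(k,l)=0$.

We prove by induction on $k\ge1$ that $q(k,1)=0$. Let $m=k+2$, and let $w$ run over the $m$ cyclic shifts of $\{1,\dots,m\}$. The copulas $w[\Pi]$ have average $\Pi$, so by \eqref{eq:sep-zero}
\begin{equation}\label{eq:cyc}
\sum_w\Phi(w[\Pi]-\Pi,w[\Pi]-\Pi)=\sum_w\eta(w[\Pi])-m\,\eta(\Pi)=0.
\end{equation}
Expand each term on the left by \eqref{eq:checker}. By the induction hypothesis, only index differences $(\pm k,\pm1)$ and $(\pm1,\pm k)$ contribute. Those of the first kind contribute
\[
2m^{-p}q(k,1)\sum_{j=1}^{m-2}\big(c_{1,j}\,c_{m-1,j+1}-c_{1,j+1}\,c_{m-1,j}\big).
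\]
Here $c_{1,j}=b_{w(1)}(j)$ and $c_{m-1,j}=-b_{w(m)}(j)$, where $b_s(j)=\mathbf 1\{s\le j\}-\frac jm$. Writing $b_s$ as the sum of its increments, we find
\begin{align*}
\sum_{j=1}^{m-2}\big(b_s(j)b_t(j+1)-b_s(j+1)b_t(j)\big)
&=\sum_{x,y=1}^m\sgn(y-x)\big(\mathbf 1\{x=s\}-\tfrac1m\big)\big(\mathbf 1\{y=t\}-\tfrac1m\big)\\
&=\sgn(t-s)-\tfrac{2(t-s)}m.
\end{align*}
For $s=w(1)$ and $t=w(m)$ we have $t-s\in\{-1,m-1\}$, and in both cases the last expression is $\frac2m-1$. So the contribution is $2m^{-p}(1-\frac2m)q(k,1)$ for every $w$. For $k=1$ the two kinds of differences coincide. For $k\ge2$ the second kind contributes the same amount again, because $w^{-1}$ is also a cyclic shift. In either case \eqref{eq:cyc} yields $q(k,1)=0$.

Thus $q=0$, and $\eta$ is a linear function of the coefficients in \eqref{eq:checker}. Place the permutations $(1,2)$ and $(2,1)$ in the four cells around $(\frac im,\frac jm)$, as described after \eqref{eq:replace}, with identity permutations in place of $M$. This gives separable permutations $w,w'$ with $w[\Pi]-w'[\Pi]=e^m_{ij}$. By \eqref{eq:sep-zero} the linear function is zero. Hence $\kappa=\kappa_p$.

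Finally, $\Pi=\int_0^1M\ominus_tM\,dt$. If $\kappa_p$ is affine, then \eqref{eq:skew} gives
\[
0=\kappa_p(\Pi)=\int_0^1\big(2t^p+2(1-t)^p-1\big)\,dt=\tfrac4{p+1}-1,
\]
so $p=3$.
\end{proof}

\section{Characterization of Kendall's tau}\label{sec:tau}

In this section we show that for the exponent $2$ uniqueness holds in every finite degree. The power law gives direct information only on copulas built by ordinal and skew sums. To transfer it to an arbitrary permutation $\pi$, we insert $\pi$ at various levels of a deeply nested random separable permutation. A bounded polynomial of fixed degree cannot be sensitive to many levels.

\begin{lemma}\label{lem:deriv}
Let $\kappa$ be a concordance measure of finite degree satisfying the power law with exponent $2$. For all $C\in\CC$ and all $h\in\cV$ with $h\ge0$ we have
\[
0\le D\kappa(C)[h]\le8\|h\|.
\]
\end{lemma}

\begin{proof}
We may assume that $h=B-A$ with $A\le B$. Let $C_t=(1-t)C+tA$, where $0<t<1$. Then $C_t+sh$ is a copula for $0\le s\le t$. Monotonicity and \eqref{eq:lip} give
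\[
0\le\kappa(C_t+sh)-\kappa(C_t)\le8s\|h\|+O(s^2).
\]
Divide by $s$, let $s\to0$, and then let $t\to0$.
\end{proof}

The next lemma combines two known arguments. Markov's inequality is used to bound sensitivity in terms of degree in \cite{NiSz,FHKL}, and the last step is Orlicz's argument for unconditionally convergent series in $L^1$. We denote the standard basis vectors of $\RR^n$ by $\be_j$.

\begin{lemma}\label{lem:cube}
Let $F$ be a map from $\{0,1\}^n$ to some $\RR^k$ whose coordinates are multilinear polynomials of degree at most $d$. If $\|F(x)\|_1\le8$ for all $x$, then
\[
\sum_{j=1}^n\|F(\be_j)-F(0)\|_1^2\le3\,(32d^2)^2.
\]
\end{lemma}

\begin{proof}
Put $y_j=F(\be_j)-F(0)$. By multilinearity, $\|F\|_1\le8$ on $\II^n$. For $J\subseteq\{1,\dots,n\}$, the derivative of $t\mapsto F(t\sum_{j\in J}\be_j)$ at zero is $\sum_{j\in J}y_j$. Composing with linear functionals of norm one and using Proposition~\ref{prop:tools}(a), we get $\|\sum_{j\in J}y_j\|_1\le16d^2$. Hence $\|\sum_j\pm y_j\|_1\le32d^2$ for all signs. By Minkowski's inequality and Proposition~\ref{prop:tools}(b),
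\[
\Big(\sum_j\|y_j\|_1^2\Big)^{1/2}\le\sum_{i=1}^k\Big(\sum_jy_j(i)^2\Big)^{1/2}\le\sqrt3\,\EE\Big\|\sum_j\pm y_j\Big\|_1\le32\sqrt3\,d^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\kappa$ be as in Lemma~\ref{lem:deriv}. Let $\pi$ be a permutation of $m\ge2$ symbols with occupied cells $R_i$, let $g\in\cV$ be nonnegative, and let $\delta>0$. Then there is a copula of the form $Z=\pi[Z_1,\dots,Z_m]$ with
\[
D\kappa(Z)[g]\ge\frac8m\sum_i\min_{R_i}g-\delta.
\]
\end{lemma}

\begin{proof}
Let $\kappa$ have degree at most $d$, and let $\Phi$ be its $d$-linear form.

\emph{Test functions.} Fix $\eps\in(0,\frac12)$ and put
\[
h=W_\eps^+-W=\min\{u,v,1-u,1-v,\eps\}.
\]
The power law gives $\kappa(W+h)-\kappa(W)=8\eps(1-\eps)$. By the mean value theorem there is a copula $E=W+s_0h$, $0<s_0<1$, with $D\kappa(E)[h]=8\eps(1-\eps)$.

For a cell $Q$ of the $m^n\times m^n$ grid, let $h_Q$ equal $h/\eps$ in the rescaled coordinates of $Q$, and zero outside $Q$. Then $h_Q\in\cV$ and $0\le h_Q\le1$, and $h_Q$ vanishes on the boundary of $Q$. For a permutation $w$ of $m^n$ symbols define
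\[
\nu_w(Q)=\begin{cases}D\kappa(w[E])[h_Q];&Q\text{ is occupied},\\0;&\text{otherwise}.\end{cases}
\]
By Lemma~\ref{lem:deriv},
\begin{equation}\label{eq:mass}
\nu_w(Q)\ge0,\qquad\sum_Q\nu_w(Q)\le8.
\end{equation}
Replacing $E$ by $E+sh$ in an occupied cell $Q$ adds $s\eps m^{-n}h_Q$ to $w[E]$. So \eqref{eq:replace} gives
\begin{equation}\label{eq:nu-sep}
\nu_w(Q)=8(1-\eps)m^{-n}\qquad\text{if $w$ is separable and $Q$ is occupied}.
\end{equation}

\emph{Random permutations.} Regard $\pi$ as a permutation of $\ZZ_m=\{0,\dots,m-1\}$, and put $\pi_0=\mathrm{id}$, $\pi_1=\pi$. Label the $m^n$ symbols by the words of length $n$ over $\ZZ_m$, in lexicographic order. To every word $\omega$ of length less than $n$, including the empty word, attach an independent uniform random element $\zeta_\omega\in\ZZ_m$. For $x\in\{0,1\}^n$ define the random permutation
\[
w_x(i_1\dots i_n)=k_1\dots k_n,\qquad k_j=\pi_{x_j}(i_j)+\zeta_{i_1\dots i_{j-1}}\pmod m.
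\]
Each cell is occupied with probability $m^{-n}$. The permutation $w_0$ is an iterated substitution of cyclic shifts, so it is separable. Let $F^n(x)$ be the vector with coordinates $F^n_Q(x)=\EE\,\nu_{w_x}(Q)$. By \eqref{eq:mass} and \eqref{eq:nu-sep},
\begin{equation}\label{eq:F0}
\|F^n(x)\|_1\le8,\qquad F^n_Q(0)=8(1-\eps)m^{-2n}.
\end{equation}

\emph{The degree of $F^n$ is less than $d$.} The copula $w[E]$ depends linearly on the permutation matrix of $w$, and $D\kappa(w[E])[h_Q]=d\,\Phi(h_Q,w[E],\dots,w[E])$. The indicator that $Q$ is occupied is an entry of this matrix. So $\nu_w(Q)$ is a polynomial of degree at most $d$ in the entries. Consequently, $F^n_Q(x)$ is a linear combination of probabilities that $w_x$ sends at most $d$ given words to given images.

Fix such a set of words. There are at most $d-1$ positions $j$ at which two of them differ for the first time. At any other position $j$, words with the same prefix $i_1\dots i_{j-1}$ have the same letter $i_j$, and so the same letter $k_j$. Distinct prefixes give independent uniform letters $k_j$. Hence the joint law of the $j$-th letters of the images does not depend on $x_j$. Different positions use independent variables $\zeta_\omega$. So each of our probabilities depends on at most $d-1$ coordinates of $x$, and it is a multilinear polynomial of degree at most $d-1$.

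\emph{Self-similarity.} Put $\delta_n=\|F^n(\be_1)-F^n(0)\|_1$. We claim that
\begin{equation}\label{eq:selfsim}
\|F^n(\be_j)-F^n(0)\|_1=\delta_{n-j+1}.
\end{equation}
Let $x\in\{0,\be_j\}$, $x'=(x_j,\dots,x_n)$ and $l=m^{1-j}$. On the first $j-1$ letters, $w_x$ acts as a separable permutation, which occupies each of the $l^{-2}$ grid squares of side $l$ with probability $l$. Independently of this, an occupied square carries a permutation $w'$ distributed as $w_{x'}$. Let $Q$ be a cell in this square and $Q'$ its position within the square. Adding $sh_{Q'}$ to $w'[E]$ adds $slh_Q$ to $w_x[E]$. So \eqref{eq:replace} with $p=2$ gives $\nu_{w_x}(Q)=l\,\nu_{w'}(Q')$. Therefore $F^n_Q(x)=l^2F^{n-j+1}_{Q'}(x')$, and summing over the $l^{-2}$ squares proves \eqref{eq:selfsim}.

By Lemma~\ref{lem:cube} and \eqref{eq:selfsim}, the sums $\delta_1^2+\dots+\delta_n^2$ are bounded. Hence $\delta_n\to0$.

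\emph{Conclusion.} Take $x=\be_1$ and write $g_i=\min_{R_i}g$. If $\zeta_\emptyset=0$, which has probability $1/m$, then $w_x[E]$ has the form $\pi[Z_1,\dots,Z_m]$. Otherwise no cell inside any $R_i$ is occupied. Since $g\ge\sum_ig_i\sum_{Q\subseteq R_i}h_Q$, Lemma~\ref{lem:deriv} and \eqref{eq:F0} give
\[
\EE\big[D\kappa(w_x[E])[g]\,\big|\,\zeta_\emptyset=0\big]
\ge m\sum_ig_i\sum_{Q\subseteq R_i}F^n_Q(\be_1)
\ge\frac{8(1-\eps)}m\sum_ig_i-m\|g\|\delta_n.
\]
Choose $\eps$ small and then $n$ large. Some realization $Z$ of $w_x[E]$ with $\zeta_\emptyset=0$ then satisfies the required inequality.
\end{proof}

The main result follows by comparing derivatives.

\begin{theorem}\label{thm:main}
Let $\kappa$ be a concordance measure of finite degree such that
\[
\kappa(B)=1-\sum_{k=1}^n(b_k-a_k)^2\,(1-\kappa(B_k))
\]
for every ordinal sum \eqref{eq:ordinal}. Then $\kappa$ is Kendall's tau.
\end{theorem}

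\begin{proof}
Fix $C\in\CC$ and a nonnegative $g\in\cV$. Choose a sequence of permutations $\pi$, of sizes $m\to\infty$, with $\pi[M]\to C$. Apply Lemma~\ref{lem:transfer} to each of them with $\delta=1/m$. The resulting copulas satisfy $\|Z-\pi[M]\|\le1/m$, so they converge to $C$. Since $g$ is uniformly continuous, $\frac1m\sum_i\min_{R_i}g\to\int g\,dC$. By the continuity of the derivative and by \eqref{eq:tau-diff},
\[
D\kappa(C)[g]\ge8\int_{\II^2}g\,dC=D\tau(C)[g].
\]
For $A\le B$, take $g=B-A$ and integrate this inequality along the segment from $A$ to $B$. It follows that $\kappa-\tau$ is increasing on $\CC$. It vanishes at $W$ and at $M$, so it vanishes everywhere.
\end{proof}

Neither the exponent nor the assumption of finite degree can be dropped from Theorem~\ref{thm:main}. We first show that the power law with any exponent $p>2$ has a solution of degree at most four other than $\kappa_p$.

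\begin{example}\label{ex:four}
Let $2<p<\infty$. Fix a smooth function $\chi$ that vanishes on $(-\infty,\frac14]$ and is positive elsewhere. For $x_1<x_2<x_3<x_4$ put
\[
k(x_1,x_2,x_3,x_4)=(x_4-x_1)^{p-4}\prod_{i=1}^3\chi\Big(\frac{x_{i+1}-x_i}{x_4-x_1}\Big).
\]
Let $K(u_1,\dots,u_4)$ be the value of $k$ at the increasing rearrangement if the $u_i$ are in the relative order $2413$. Let it be minus this value if they are in the order $3142$, and zero otherwise. Then $K$ is smooth off the line $u_1=\dots=u_4$, and it vanishes unless all distances $|u_i-u_j|$ agree up to a factor of $4$. By homogeneity there is a constant $c$ such that for all $i\ne j$
\begin{equation}\label{eq:K}
|K|\le c\,|u_i-u_j|^{p-4},\qquad|\nabla K|\le c\,|u_i-u_j|^{p-5}.
\end{equation}
In particular $K\in L^1(\II^4)$. With $\psi$ as in Example~\ref{ex:kp}, define
\[
\Lambda(C)=\int_{v_1<v_2}\psi(u_2-u_1)\,dC^{\otimes2},\qquad
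H(C)=\int_{v_1<v_2<v_3<v_4}K(u_1,\dots,u_4)\,dC^{\otimes4}.
\]
Then $\kappa_p(C)=\frac{p(p-1)}2(\Lambda(C)+\Lambda(C^\top))$. We show that for small $\theta>0$ the map
\[
\kappa(C)=\kappa_p(C)+\theta\,\tfrac{p(p-1)}2\big(H(C)+H(C^\top)\big)
\]
is a concordance measure with the power law \eqref{eq:law}, and that $\kappa\neq\kappa_p$.

The vector $(u_1,\dots,u_4)$ is uniformly distributed for every $C$. Approximating $K$ in $L^1$ by continuous functions therefore shows that $H$ is continuous. Both reflections interchange $2413$ and $3142$, so they change the sign of $H$. Neither pattern is a direct sum, so four points contributing to $H(B)$ lie in one summand. Hence $H(M)=0$ and $H(B)=\sum_kl_k^pH(B_k)$. This gives the power law and all the axioms except monotonicity.

It suffices to prove that $\Lambda+\theta H$ is increasing. Its derivative at $C$ in the direction $B-A$ is $\int\varphi\,d(B-A)$. Here $\varphi(u,v)$ is obtained by fixing each of the points in turn at $(u,v)$, integrating over the others and adding the results. As $v$ grows, the integrands change only when $v$ passes the ordinate of another point $(u',v')$. At that moment the arguments $u$ and $u'$ are interchanged. Thus
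\[
\varphi(u,v)=\varphi(u,0)+\int_{v'<v}\big(2\psi(u-u')+\theta J(u;u',v')\big)\,dC(u',v'),
\]
where $J$ is a signed sum of six integrals of $K$. In each of them two arguments are $u$ and $u'$. The other two are the abscissas of points integrated against $dC^{\otimes2}$ over a set depending only on $v'$. These abscissas must lie within $4|u-u'|$ of $u'$, so \eqref{eq:K} gives
\[
|J|\le c'|u-u'|^{p-2},\qquad|\partial_uJ|\le c'|u-u'|^{p-3}\quad(u\ne u'),
\]
with $c'$ independent of $C$. On the other hand, $\psi'(s)=(p-2)|s|^{p-3}$. For $\theta\le2(p-2)/c'$ the function $2\psi(u-u')+\theta J$ is therefore increasing in $u$. Fubini's theorem and \eqref{eq:hoeffding}, with $g_2(v)=\mathbf 1\{v>v'\}$, give $\int\varphi\,d(B-A)\ge0$ for $A\le B$.

Finally, let $C$ be the shuffle of $M$ with permutation $(2,4,1,3)$ and increasing segments of widths $L,\eps,\eps,L$, where $L=\frac12-\eps$. Its transpose has permutation $(3,1,4,2)$ and widths $\eps,L,L,\eps$. Only quadruples with one point on each segment contribute to $H$. Let $I(l_1,\dots,l_4)$ be the integral of $k$ over the product of four consecutive intervals of the given lengths. Then
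\[
H(C)+H(C^\top)=I(\eps,L,L,\eps)-I(L,\eps,\eps,L).
\]
The first term is at least a positive multiple of $\eps^2$, because $k(0,\frac13,\frac23,1)>0$. The second is $O(\eps^p)$ by \eqref{eq:K} and the condition on the support. Since $p>2$, we get $\kappa(C)\ne\kappa_p(C)$ for small $\eps$.
\end{example}

The last example is a concordance measure other than $\tau$ that satisfies the formula of Theorem~\ref{thm:main}. By that theorem, it has no finite degree.

\begin{example}\label{ex:envelope}
Let $\cS$ be the smallest class of copulas that contains $M$ and $W$ and is closed under ordinal and skew sums. It is invariant under transposition and reflections. We claim that for $S\in\cS$ and $0<t<1$,
\begin{equation}\label{eq:trunc}
\max\{S,\,W\oplus_tW\}=S_1\oplus_tS_2\qquad\text{for some }S_1,S_2\in\cS.
\end{equation}
The left side equals $M$ outside $[0,t]^2\cup[t,1]^2$. By passing to survival copulas, it suffices to treat $[0,t]^2$. There it equals $\max\{S(u,v),u+v-t\}$, and we call the rescaling of this function to $\II^2$ a \emph{truncation} of $S$. We show by induction that all truncations belong to $\cS$.

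The truncations of $M$ and $W$ are $M$ and $W$. A truncation of $A\oplus_sB$ is a truncation of $A$ if $t<s$, is $A$ if $t=s$, and is an ordinal sum of $A$ and a truncation of $B$ if $t>s$. For $S=A\ominus_sB$ consider the squares
\[
[0,s+t-1]\times[1-s,t]\qquad\text{and}\qquad[s,t]\times[0,t-s],
\]
which may be empty. We have $S\le v-(1-s)$ on the square occupied by $A$, $S\le u-s$ on the square occupied by $B$, and $S=W$ elsewhere. Hence $S\le\max\{0,u+v-t\}$ on the part of $[0,t]^2$ outside the two displayed squares. On these squares we get truncations of $A$ and $B$. So the truncation of $S$ is a skew sum of a truncation of $A$, a copy of $W$ and a truncation of $B$. This proves \eqref{eq:trunc}.

Now define $\kappa=\frac12(\tau^-+\tau^+)$, where
\[
\tau^-(C)=\sup\{\tau(S)\mid S\in\cS,\ S\le C\},\qquad\tau^+(C)=\inf\{\tau(S)\mid S\in\cS,\ S\ge C\}.
\]
Both maps are increasing, invariant under transposition and equal to $1$ at $M$. Also $\tau^\pm(C^\sigma)=-\tau^\mp(C)$.

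Let $C=A\oplus_tB$, and for $S\in\cS$ let $S'$ be the copula \eqref{eq:trunc}. If $S\le C$, then $S\le S'\le C$. If $S\ge C$, then $S'=S$. So both extrema may be taken over copulas $S_1\oplus_tS_2$ with $S_1,S_2\in\cS$, and $\tau^\pm$ inherit the power law from $\tau$. By \eqref{eq:lip}, $\kappa$ is continuous. Thus $\kappa$ is a concordance measure satisfying the power law with exponent $2$.

To see that $\kappa\ne\tau$, let
\[
C=(2,4,1,3)[M],\qquad S=(2,1,4,3)[M,W,W,M]\in\cS.
\]
We pass from $C$ to $S$ by replacing $M\ominus_{1/2}M$ with the larger copula $W\oplus_{1/2}W$ in the two middle columns and the two outer rows. Hence $C\le S$. Since $\tau(C)=\tau(S)=\frac14$, we have $\tau^+(C)=\frac14$.

Suppose that also $\tau^-(C)=\frac14$. By compactness, some $S_0\le C$ in the closure of $\cS$ has $\tau(S_0)=\tau(C)$. By \eqref{eq:tau-diff}, $S_0=C$ on the support of $C$. Consider a square whose main diagonal lies in this support. The two copulas agree at the ends of the diagonal, and $S_0\le C$ at the other two corners. So $S_0$ gives the square at least as much mass as $C$ does. Subdividing the four segments of the support ever more finely, we conclude that $S_0=C$.

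However, four independent observations from a member of $\cS$ form the pattern $2413$ with probability zero, since this pattern is neither a direct nor a skew sum. The event is open, so the same holds for $S_0$. For $C$ the probability is positive. This contradiction shows that $\tau^-(C)<\frac14$, and so $\kappa(C)<\tau(C)$.
\end{example}

\section{Concluding remarks}\label{sec:concl}

For $2\le p<\infty$, the power law with exponent $p$ has exactly one solution among concordance measures of degree at most two. Among those of finite degree it has exactly one solution if and only if $p=2$. Theorem~\ref{thm:two} also explains the shape of the formulas for Gini's gamma and Blomqvist's beta in \cite{KLMS}: no measure of degree one other than Spearman's rho can be computed from the intervals and its own values at the summands.

The exponent of a decomposable measure $\kappa=P\circ\kappa'$ of finite degree equals $2$ exactly when $\kappa(W\oplus_{1/2}W)=0$, because $\kappa'(W\oplus_{1/2}W)=1-2^{2-p}$. By Proposition~\ref{prop:reduce} and Theorem~\ref{thm:main}, such a measure is therefore a polynomial in Kendall's tau if and only if it vanishes at this one copula. This copula realizes the vertex $(\frac14,\frac12,0)$ of the polyhedron found in \cite{KLMS}.

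Three questions remain open. For $p>2$ we do not know whether the power law has a solution of degree exactly three. We have not determined which functions $f$ occur in Theorem~\ref{thm:exponent} for measures without finite degree. Finally, that theorem does not cover decomposable measures that are degenerate and have no finite degree.

\end{document}
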